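# Law invariance and time consistency on scenario trees with arbitrary probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the law invariant, time consistent (nested) risk measures on infinite horizon scenario trees generated by i.i.d. observations with finitely many outcomes and arbitrary probabilities. Neither convexity nor strict monotonicity is assumed. If no node is ignored, such a measure is a penalized maximum or minimum, or is entropic with respect to a mixture of i.i.d. laws. The laws that can occur are determined by the algebraic relations among the probabilities, and for algebraic probabilities the whole list is explicit. The expectation and the maximum are the only coherent examples if and only if the probability vector is algebraic, has no other positive Galois conjugate, and satisfies a coprimality condition. Parts of the results extend to finite horizons and to irreducible Markov chains.

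*Keywords:* Multistage stochastic programming; Time consistency; Law invariance; Entropic risk measures; Scenario trees; Galois conjugates

## 1. Introduction

Consider a stochastic program driven by independent observations $\xi_1,\dots,\xi_T$ with values in $S=\{1,\dots,n\}$, $n\ge2$, where $P(\xi_t=i)=p_i>0$. The nodes of its scenario tree are words in the letters of $S$. We identify a node with the event that the process passes through it. We allow $2\le T\le\infty$. If $T=\infty$, each event and each random cost is required to depend on finitely many observations.

By a *risk measure* we mean a real valued functional $\varrho$ of the cost with the following properties:

(A1) *Monotonicity:* $\varrho(Z)\le\varrho(Z')$ whenever $Z\le Z'$.

(A2) *Translation equivariance and normalization:* $\varrho(Z+a)=\varrho(Z)+a$ for $a\in\mathbb R$, and $\varrho(0)=0$.

It is *coherent* [1] if it is also subadditive and positively homogeneous. It is *law invariant* if $\varrho(Z)$ depends only on the distribution of $Z$ under $P$. It is *decomposable*, or time consistent, if each node $u$ carries a risk measure $\rho_u:\mathbb R^n\to\mathbb R$ such that $\varrho(Z)$ is the value at the root of the recursion

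$$V_u=\rho_u(V_{u1},\dots,V_{un}).\tag{1.1}$$

The recursion starts from $V=Z$ at a stage where $Z$ is known. Decomposability is what gives a risk averse problem its dynamic programming equations [15].

It is natural to ask for both properties, and they are known to conflict. Kupper and Schachermayer [13] proved that a relevant, law invariant, time consistent risk measure is entropic. Föllmer [10] and Beiglböck, Pesenti and Sylvestre [3] obtained two-period versions. These theorems are set on atomless spaces, so they do not apply to finitely branching trees. For such trees, Shapiro [16] showed that if $T=2$, $n\ge3$ and $p_i=1/n$, then the expectation and the maximum are the only law invariant compositions of law invariant coherent risk measures.

Remark 2 of [16] explains the restriction to equal probabilities by supposing that distinct events have distinct probabilities, which makes law invariance vacuous. On a product tree this never happens, because the nodes $ij$ and $ji$ are equally likely. Law invariance is therefore a constraint for every $p$, and our purpose is to determine what it implies.

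Three families appear in the answer. A *penalty* is a $[0,\infty]$-valued function $c$ of events with $c(A\cup B)=\min\{c(A),c(B)\}$, equal to $\infty$ on the empty event and to $0$ on the sure event. For a probability measure $Q$, a number $\gamma\in\mathbb R$ and a penalty $c$, we call

$$e_{\gamma,Q}(Z):=\gamma^{-1}\log\mathbb E_Q\big[e^{\gamma Z}\big],\qquad \max_z\{z-c(Z=z)\},\qquad \min_z\{z+c(Z=z)\}\tag{1.2}$$

*elementary* risk measures of *type* $\gamma$, $+\infty$ and $-\infty$, respectively. Here $e_{0,Q}:=\mathbb E_Q$. We call $Q$ or $c$ the *parameter*.

For every $p$ and $T\ge2$, we show that a law invariant decomposable risk measure that ignores no node is elementary (Theorem 2.1). The possible parameters depend on the arithmetic of $p$. For $T=\infty$ we find all possible $Q$ and remove the assumption on ignored nodes (Theorem 2.2). For algebraic, and in particular rational, $p$ this gives a fully explicit list (Theorem 2.3). It also gives an exact criterion for the conclusion of [16] to hold when $T=\infty$ (Corollary 2.1). For example, the conclusion holds for $p=(0.2,0.3,0.5)$ and fails for $p=(0.1,0.3,0.6)$. Proposition 2.1 treats finite horizons and Theorem 2.4 treats Markov chains.

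Several ingredients have precedents. Lemma 2.3 is a version, without strict monotonicity, of Gorman's theorem on overlapping separable sets [11]; its Boolean analogue is in [5]. The conflict between symmetry and recursive evaluation was studied by Epstein and Seo [9], and for positively homogeneous functionals in [12,14]. Representing events by polynomials comes from work on Bernoulli measures on the Cantor set [2,8]; see also [4]. Permuting the excursions of a Markov chain is a device of Diaconis and Freedman [7].

## 2. Main results

### 2.1. Overlapping decompositions

Let $F:\mathbb R^I\to\mathbb R$ be a risk measure on a finite set $I$. By (A1) and (A2), it is 1-Lipschitz in the maximum norm. Given $M\subset I$, we write its argument as $(x,w)$ with $x\in\mathbb R^M$. Scalars stand for constant vectors.

The set $M$ is *null* if $F(x,w)$ does not depend on $x$. A point that is not null is *essential*. A nonempty set $M$ is a *module* if $F(x,w)=F(h(x),w)$ for some risk measure $h$ on $M$ and all $x,w$.

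**Lemma 2.1.** *If $M$ is not null, $x\in\mathbb R^M$ and $\varepsilon>0$, then $F(x,w)<F(x+\varepsilon,w)$ for some $w$.*

**Proof.** Otherwise (A2) gives $F(x+r+\varepsilon,w)=F(x+r,w)$ for all $r$ and $w$. Every $x'$ lies between $x-k\varepsilon$ and $x+k\varepsilon$ for some integer $k$. Hence $F(x',w)=F(x,w)$, and $M$ is null. □

For a non-null module $M$, it follows that $F(x,\cdot)=F(x',\cdot)$ exactly when $h(x)=h(x')$. Thus $h$ is unique. We denote it by $F_M$ and call it the *local measure*. It also follows that a subset of $M$ is null, or is a module, for $F$ if and only if it is so for $F_M$.

The following facts can be read from (1.2). Composing elementary measures of one type, or identifying variables, preserves that type. Every non-null set is a module of an elementary measure, with a local measure of the same type. If at least two points are essential, the type and the parameter are unique.

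Call a risk measure of two variables *proper* if both variables are essential. An improper one is a coordinate projection.

**Lemma 2.2.** *Let $f_1,\dots,f_4$ be proper risk measures of two variables such that $f_3(f_1(x,y),z)=f_4(x,f_2(y,z))$ on $\mathbb R^3$. Then all four are elementary of the same type.*

**Proof.** Put $a(u)=f_1(u,0)$, $b(v)=f_2(0,v)$, $g(v)=f_3(0,v)$ and $h(u)=f_4(u,0)$. These Lipschitz functions determine the $f_i$. Their derivatives lie in $[0,1]$, and none is a.e. $0$ or a.e. $1$. The hypothesis becomes

$$a(u)+g(v-a(u))=b(v)+h(u-b(v)),\tag{2.1}$$

which is symmetric under $(u,a,g)\leftrightarrow(v,b,h)$.

By Fubini's theorem, the derivatives $\alpha=a'(u)$, $\beta=b'(v)$, $\kappa=g'(v-a(u))$ and $\eta=h'(u-b(v))$ all exist for a.e. $(u,v)$. Differentiating (2.1) gives $\eta=\alpha(1-\kappa)$ and $\kappa=\beta(1-\eta)$. Hence $\eta(1-\alpha\beta)=\alpha(1-\beta)$.

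Let $V$ be a set of full measure such that, for $v\in V$, this holds for a.e. $u$. Let $V_0=\{v\in V:b'(v)<1\}$, and write $O_f=f'/(1-f')\in[0,\infty]$. Then

$$O_h(u-b(v))=(1-b'(v))\,O_a(u)\quad\text{for a.e. }u,\qquad v\in V_0,\tag{2.2}$$

$$h'(u-b(v))=0\quad\text{for a.e. }u\text{ with }a'(u)<1,\qquad v\in V\setminus V_0.\tag{2.3}$$

Since $V_0\neq\emptyset$, the function $O_h$ is a positive multiple of a translate of $O_a$. By symmetry, $O_g$ is a positive multiple of a translate of $O_b$.

*Case 1: $0<b'<1$ on a set $W\subset V$ of positive measure.* The set $b(W)$ has measure $\int_Wb'>0$. Consider the numbers $d$ for which $O_a(\cdot+d)=e^{\lambda(d)}O_a$ a.e. for some real $\lambda(d)$. They form a group, which contains $b(W)-b(W)$ by (2.2). By Steinhaus' theorem, this group is $\mathbb R$.

The sets $\{O_a=0\}$ and $\{O_a=\infty\}$ are thus translation invariant up to measure zero. Neither has full measure, so both have measure zero. The function $\lambda$ is additive and measurable, so $\lambda(d)=\gamma d$ for some $\gamma$. Therefore $O_a$ and $O_h$ are positive multiples of $e^{\gamma u}$.

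Now (2.3) forces $V=V_0$, and (2.2) gives $b'=1-Ce^{-\gamma b}$ with $C>0$. Thus $b$ is smooth and $O_b'=\gamma O_b$. So $O_b$ and $O_g$ are also positive multiples of $e^{\gamma v}$. Integration shows that all $f_i$ have type $\gamma$. By symmetry, the same holds if $0<a'<1$ on a set of positive measure.

*Case 2: $a',b'\in\{0,1\}$ a.e.* We may assume that $b'=0$ on $V_0$. Let $J=\{h'=0\}$. Both $J$ and its complement have positive measure. Let $\Sigma$ be the set of $d$ such that $J+d\subset J$ up to measure zero. It is a closed additive semigroup, and $\Sigma\ne\mathbb R$.

For $v_0\in V_0$, (2.2) gives $\{a'=0\}=J+b(v_0)$. By (2.2) and (2.3), $b(v_0)-b(v)\in\Sigma$ for all $v\in V$, and hence for all $v\in\mathbb R$. These numbers fill a nondegenerate interval containing $0$. So $\Sigma$ contains exactly one of the half-lines $(-\infty,0]$ and $[0,\infty)$.

Suppose it contains $(-\infty,0]$. Then $J$ is a left half-line up to measure zero, and every $v_0\in V_0$ minimizes $b$. Consequently $h'$, $a'$ and $b'$, and therefore also $g'$, are indicators of right half-lines. This says that all $f_i$ have type $+\infty$. The other alternative gives type $-\infty$. □

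Two sets $M,N$ *overlap* if $I_1:=M\setminus N$, $I_2:=M\cap N$ and $I_3:=N\setminus M$ are all nonempty.

**Lemma 2.3.** *Suppose all points are essential and $M,N$ are overlapping modules. Then every nonempty union of the sets $I_1,I_2,I_3$ is a module, and*

$$F_{M\cup N}(x,y,z)=\Phi\big(F_{I_1}(x),F_{I_2}(y),F_{I_3}(z)\big)\tag{2.4}$$

*for an elementary $\Phi$.*

**Proof.** It suffices to show that $M\cup N$ is a module and that (2.4) holds with some risk measures on $I_1,I_2,I_3$.

*Step 1: $M\cup N=I$.* There are risk measures $G,H$ with

$$F(x,y,z)=G(F_M(x,y),z)=H(x,F_N(y,z)).$$

For a risk measure $K$ with two non-null blocks of variables, call

$$(s,t)\mapsto K(x+s,y+t)-K(x,y),\qquad s,t\in\mathbb R,$$

a *section*. Any two sections differ by a bounded function. If all were improper, they would all be the same projection, contrary to Lemma 2.1. So some section is proper. Moreover, if one section is proper and elementary, it is at unbounded distance from both projections, and then all sections are proper.

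At a point $(x,y,z)$, let $f_1,f_2,f_3,f_4$ be the corresponding sections of $F_M,F_N,G,H$. They satisfy the equation of Lemma 2.2. Whether $f_3$ is proper depends only on $z$, so we can choose the point to make both $f_1$ and $f_3$ proper. By Lemma 2.1, the left side of the equation then depends on all three variables. Hence $f_2$ and $f_4$ are proper too.

By Lemma 2.2 these four sections are elementary. All sections are therefore proper, and Lemma 2.2 applies at every point. The common type depends only on $z$, being the type of $f_3$, and only on $x$, being the type of $f_4$. It is thus a constant $\gamma$.

If $\gamma\ne0$, the limit of $G(s,z)-s$ as $s\to\operatorname{sign}(\gamma)\infty$ is finite. It is monotone in $z$ and unchanged when a scalar is added to $z$, so it is independent of $z$. If $\gamma=0$, the slope of $G(\cdot,z)$ is independent of $z$, because sections differ by bounded functions. The same statements hold for $H$.

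Suppose $\gamma$ is finite. Put $U(s)=e^{\gamma s}$, or $U(s)=s$ if $\gamma=0$. We have shown that, for positive constants $\lambda,\mu$ and some functions $f,k$,

$$U(F)=\lambda U(F_M(x,y))+k(z)=f(x)+\mu U(F_N(y,z)).$$

So $U(F)-f(x)-k(z)$ depends on neither $z$ nor $x$, and

$$U(F)=f(x)+g(y)+k(z).$$

If $\gamma\neq0$, adding $r$ to the argument multiplies $f$ and $k$, and hence $g$, by $e^{\gamma r}$. Each of the three is nonconstant and monotone in the same direction as $U$. Each is therefore positive, and is a multiple of $U$ composed with a risk measure. If $\gamma=0$, adding $r$ to the argument adds a fixed multiple of $r$ to each of the three, and these multiples are positive by Lemma 2.1. In both cases (2.4) follows.

Suppose $\gamma=+\infty$. Then

$$F=\max\{F_M(x,y)-c,\,k(z)\}=\max\{f(x),\,F_N(y,z)-c'\},$$

where $c,c'$ are constants and $f,k$ are monotone and translation equivariant. Letting $z\to-\infty$ along scalars gives $F_M-c=\max\{f(x),g(y)\}$, with $g(y)=\lim F_N(y,z)-c'$. The function $g$ is monotone and translation equivariant, and it is finite because $I_2$ is not null. Thus $F=\max\{f,g,k\}$, as required. For $\gamma=-\infty$, consider $-F(-\cdot)$.

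*Step 2: the general case.* Write the argument of $F$ as $(\zeta,w)$ with $\zeta=(x,y,z)$. For a dense sequence $(w_j)$ put

$$\Psi(\zeta)=\sum_{j\ge1}2^{-j}\big[F(\zeta,w_j)-F(0,w_j)\big].$$

This function is continuous and monotone. If $\zeta\le\zeta'$ and $F(\zeta,\cdot)\neq F(\zeta',\cdot)$, then $\Psi(\zeta-t)<\Psi(\zeta'-t)$ for every scalar $t$. By Lemma 2.1, $t\mapsto\Psi(\zeta-t)$ is strictly decreasing. It has a unique zero $\psi(\zeta)$, lying between $\min\zeta$ and $\max\zeta$.

The function $\psi$ is a risk measure on $M\cup N$ with all points essential. It has $M$ and $N$ as modules, with the same local measures $F_M$ and $F_N$. Step 1 gives $\psi=\Phi(s_1,s_2,s_3)$, where $s_1,s_2,s_3$ are risk measures of $x,y,z$. By uniqueness,

$$F_M=\Phi_{\{1,2\}}(s_1,s_2),\qquad F_N=\Phi_{\{2,3\}}(s_2,s_3).$$

Hence $F(\zeta,w)$ depends on $\zeta$ only through $(s_1,s_2,s_3)$. It is unchanged by moves of $(s_1,s_2)$ that preserve $\Phi_{\{1,2\}}$, and by moves of $(s_2,s_3)$ that preserve $\Phi_{\{2,3\}}$.

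These moves connect every level set of $\Phi$. For finite type, use the coordinates $t_i=Q_iU(s_i)$, where $Q$ is the parameter of $\Phi$. A level set is a convex set on which $t_1+t_2+t_3$ is constant, and two moves join any two nearby points of it. For type $+\infty$, use $t_i=s_i-c_i$. Three moves then lead to the point whose coordinates all equal $\max_it_i$. Type $-\infty$ is symmetric. Therefore $F(\zeta,w)=F(\psi(\zeta),w)$. □

Let the *pair graph* of $F$ join two points when they form a module.

**Lemma 2.4.** *Suppose all points are essential.*

(i) *Let $M$ be a module with $|M|\ge2$, and let $a\in M$, $b\notin M$. If $F$ is invariant under the interchange of coordinates $a$ and $b$, then $M\setminus\{a\}$, $M\cup\{b\}$ and $\{a,b\}$ are modules.*

(ii) *A set of at least three points that is connected in the pair graph is a module, and its local measure is elementary.*

**Proof.** (i) The set $(M\setminus\{a\})\cup\{b\}$ is a module overlapping $M$. Apply Lemma 2.3.

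(ii) Start with an edge and add one point at a time. Let $M$ be the current module, and let $k\notin M$ be adjacent to $j\in M$. By Lemma 2.3, $M\cup\{k\}$ is a module with local measure $\Phi(F_{M\setminus\{j\}},x_j,x_k)$. If $|M|=2$, this is elementary. Otherwise $F_M=\Phi_{\{1,2\}}(F_{M\setminus\{j\}},x_j)$ is elementary by induction. Then $\Phi$ and $F_{M\setminus\{j\}}$ both have the type of $F_M$, and so does their composition. □

### 2.2. Rigidity for arbitrary probabilities

We return to the scenario tree. An event is null if $\varrho(Z)$ does not depend on the values of $Z$ on it. For decomposable $\varrho$, this can be tested at any stage where the event is known. We say that $\varrho$ has *full support* if no node is null. This is much weaker than strict monotonicity; for example, the maximum and the minimum have full support.

Call a probability measure or a penalty *compatible* if it takes equal values on any two events of equal $P$-probability. Testing on multiples of indicators shows that an elementary measure is law invariant exactly when its parameter is compatible.

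For every law invariant $\varrho$,

$$A\text{ null and }P(A)=P(B)\ \Longrightarrow\ B\text{ null}.\tag{2.5}$$

To see this, remove $A\cap B$ so that the events are disjoint. For $Y$ vanishing on $A\cup B$, the value $\varrho(s1_A+t1_B+Y)$ is symmetric in $(s,t)$ and independent of $s$. It is therefore independent of $t$, and $B$ is null by monotonicity.

Call a word *mixed* if it contains two different letters.

**Theorem 2.1.** *Let $2\le T\le\infty$ and let $p$ be arbitrary. A risk measure with full support is law invariant and decomposable if and only if it is elementary with a compatible parameter. Moreover, for any law invariant decomposable $\varrho$:*

(i) *if $\varrho\ge\mathbb E_P$, then $\varrho$ is $e_{\gamma,P}$ with $\gamma\ge0$, or the maximum;*

(ii) *if all $p_i$ are equal, then $\varrho$ is $e_{\gamma,P}$ with $\gamma\in\mathbb R$, the maximum or the minimum.*

**Proof.** An elementary measure is decomposable. At a non-null node $u$, use the same type with weights $Q(ui)/Q(u)$ or penalties $c(ui)-c(u)$.

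Conversely, let $\varrho$ be law invariant and decomposable. Fix a finite $t$ with $2\le t\le T$. Restrict $\varrho$ to functions of the first $t$ observations and delete the null words. Let $W(i)$ be the set of remaining words that begin with $i$. By (1.1), it is a module if it is nonempty. We first prove two facts that do not need full support.

(a) *$W(i)$ is connected in the pair graph.* Every mixed word in $W(i)$ has a rearrangement that begins with another letter. The rearrangement has the same probability, and it is essential by (2.5). By Lemma 2.4(i), we can delete mixed words from $W(i)$ one at a time and retain a module. Only the word $i^t$ can fail to be mixed. So some word of $W(i)$ forms a module with each of the others.

(b) *If $|W(i)|\geq2$, $a\in W(i)$, and $b\notin W(i)$ is a rearrangement of $a$, then $\{a,b\}$ is a module.* This is again Lemma 2.4(i).

Under full support, (a) and (b) show that $S^t$ is connected. By Lemma 2.4(ii), the restriction is elementary. If $T=\infty$, uniqueness shows that these restrictions have a common type and consistent parameters. Thus $\varrho$ is elementary.

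In case (i), $\varrho(\varepsilon1_A)>0$ for all nonempty $A$ and all $\varepsilon>0$. This gives full support, excludes type $-\infty$, and forces $c=0$ on nonempty events for type $+\infty$. For finite type, differentiating at $Z=0$ gives $\mathbb E_Q\ge\mathbb E_P$. Hence $Q=P$, and Jensen's inequality gives $\gamma\ge0$.

In case (ii), all words of a given length are equally likely. So (2.5) gives full support, and compatibility gives $Q=P$, or $c=0$ on nonempty events. □

**Remark 1.** Part (ii) extends [16, Theorem 2.1] to $n=2$ and to risk measures that are neither convex nor homogeneous. Part (i) shows that, whatever the probabilities, the Average Value-at-Risk is decomposable only when it coincides on the tree with the expectation or the maximum. We have not assumed that the $\rho_u$ are law invariant. At non-null nodes this follows from Lemma 2.1.

### 2.3. The classification

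Let $T=\infty$ unless stated otherwise. Let $\Delta$ be the simplex of probability vectors on $S$, with vertices $e_1,\dots,e_n$. Write $P_q$ for the i.i.d. law with marginal $q\in\Delta$. In particular, $P_{e_i}$ is the unit mass at the constant scenario $i^\infty$.

Let $\mathcal R$ be the set of homogeneous polynomials in $x_1,\dots,x_n$ with integer coefficients that vanish at $p$. Define

$$C:=\{q\in\Delta:R(q)=0\text{ for all }R\in\mathcal R\},$$

$$D:=\{i\in S:R(e_i)\ne1\text{ for all }R\in\mathcal R\},\qquad\Theta:=C\cup\{e_i:i\in D\}.\tag{2.6}$$

Any polynomial can be made homogeneous, without changing its values on $\Delta$, by using powers of $x_1+\dots+x_n$. So $C$ consists of the points of $\Delta$ that satisfy every rational polynomial equation satisfied by $p$. If $p$ is *algebraic*, meaning that all $p_i$ are algebraic numbers, then $C$ is the finite set of *positive Galois conjugates* of $p$. These are the vectors $\sigma(p)$ with positive entries, where $\sigma:\mathbb Q(p)\to\mathbb R$ is a field embedding.

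Similarly, $i\notin D$ means that the numbers $p_j$, $j\ne i$, generate the unit ideal of the ring $\mathbb Z[p_1,\dots,p_n]$. For rational $p$, write $p=(a_1,\dots,a_n)/\nu$ with integers $a_i$ and $\gcd(a_1,\dots,a_n)=1$. Then

$$i\in D\iff\gcd\{a_j:j\ne i\}>1.\tag{2.7}$$

Indeed, if $R(a)=0$ and $R(e_i)=1$, this gcd divides a power of $a_i$ and so equals $1$. Conversely, if it equals $1$, then $\mathcal R$ contains a linear form $x_i-\sum_{j\ne i}k_jx_j$.

To a word $u=i_1\cdots i_t$ assign the monomial $x^u=x_{i_1}\cdots x_{i_t}$. To an event $A\subset S^t$ assign $A(x)=\sum_{u\in A}x^u$, so that $P_q(A)=A(q)$. A mixed monomial of degree $t$ comes from at least $t$ words. Call $R\in\mathcal R$ of degree $t$ *realizable* if its coefficients are bounded in absolute value by $1$ at the pure powers and by $t$ at the mixed monomials. For such $R$,

$$R(x)=A(x)-B(x)\quad\text{with }P(A)=P(B),\tag{2.8}$$

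where the events $A$ and $B$ collect the positive and negative terms of $R$, respectively.

**Lemma 2.5.** *A probability measure $Q$ is compatible if and only if $Q=\int P_q\,\pi(dq)$ for a probability measure $\pi$ on $\Theta$.*

**Proof.** If $P(A)=P(B)$, then $R=A(x)-B(x)$ belongs to $\mathcal R$ and so vanishes on $C$. Also $R(e_i)\in\{0,\pm1\}$, so $R(e_i)=0$ for $i\in D$. This proves sufficiency.

A compatible $Q$ is exchangeable. By de Finetti's theorem, $Q=\int P_q\,\pi(dq)$ for some $\pi$ on $\Delta$. Let $R\in\mathcal R$ and $i\ne j$. For large $k$, the polynomial $(x_ix_j)^kR^2$ is realizable, since it has no pure powers and its coefficients do not grow with $k$. By (2.8),

$$\int(q_iq_j)^kR(q)^2\,\pi(dq)=0.$$

As $\mathcal R$ is countable, $\pi$ is concentrated on the union of $C$ and the vertices.

If $i\notin D$, choose $R\in\mathcal R$ with $R(e_i)=1$. For large $k$, the polynomial $x_i^kR$ is realizable. It equals $1$ at $e_i$ and vanishes on $C$ and at the other vertices. Hence $\pi(\{e_i\})=0$. □

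**Theorem 2.2.** *Let $T=\infty$ and let $p$ be arbitrary. A risk measure $\varrho$ is law invariant and decomposable if and only if*

$$\varrho(Z)=\rho\big(\varrho_1(Z),\dots,\varrho_k(Z)\big),\tag{2.9}$$

*where $\rho$ is a risk measure on $\mathbb R^k$ and the following conditions hold.*

(i) *There are disjoint nonempty sets $S_1,\dots,S_k\subset S$ such that every word containing a letter outside $S_l$ is null for $\varrho_l$.*

(ii) *Each $\varrho_l$ is elementary. Its parameter is a mixture of the laws $P_q$, $q\in\Theta$, or a compatible penalty.*

**Proof.** A measure of this form is law invariant by Lemma 2.5. It is decomposable because each $\varrho_l$ is, and the subtree below any first letter enters at most one $\varrho_l$.

Conversely, let $\varrho$ be law invariant and decomposable. Every essential word has an essential child. By (2.5), it remains essential when its letters are rearranged or some are deleted. Join essential letters $i\ne j$ if the word $ij$ is essential, and let $S_1,\dots,S_k$ be the connected components. For $t\ge3$, the essential words of length $t$ then split into sets $W_l$ of words with all letters in $S_l$.

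If $|S_l|=1$, then $W_l$ is a single word. Otherwise, take joined letters $i,j\in S_l$ and an essential word of length $t$ containing both. Since $t\ge3$, at least two of its rearrangements begin with $i$, or at least two begin with $j$. Facts (a) and (b) in the proof of Theorem 2.1 now show that $W_l$ is connected in the pair graph. It has at least three elements. In both cases, $W_l$ is a module with an elementary local measure.

By uniqueness, these local measures are consistent as $t$ varies, and they define an elementary $\varrho_l$. This gives (2.9), where $\rho$ is the restriction of $\varrho$ to costs that depend only on the component of $\xi_1$.

It remains to show that $\varrho_l$ is law invariant. Write $\tilde Z=Z(\xi_2,\xi_3,\dots)$. Finite permutations of the stages preserve $\varrho$ and the sets $W_l$, so they preserve $\varrho_l$. Hence $\varrho_l(\tilde Z)=\varrho_l(Z)$.

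Consider the cost equal to $\tilde Z$ on $\{\xi_1\in S_l\}$, to a constant $y_j$ on each other $\{\xi_1\in S_j\}$, and to $0$ elsewhere. Its law depends on $Z$ only through the law of $Z$. The same is thus true of its risk $\rho(\varrho_l(Z),y)$, for every $y$. By Lemma 2.1, $\varrho_l$ is law invariant, and Lemma 2.5 completes the proof. □

For algebraic $p$, the compatible penalties can also be listed.

**Lemma 2.6.** *Let $p$ be algebraic. A penalty $c$ is compatible if and only if there are constants $0\le c_i\le c_0\le\infty$, $i\in D$, such that for every nonempty event $A$,*

$$c(A)=\min\big(\{c_0\}\cup\{c_i:i\in D,\ i^\infty\in A\}\big).$$

**Proof.** Sufficiency holds because $P_{e_i}$ is compatible for $i\in D$.

Let $c$ be compatible. Its value on a word depends only on the monomial $m$ of the word, and $c(m)=\min_ic(mx_i)$. In particular, $c$ does not decrease under multiplication. There is an infinite chain of multiples of $m$ along which $c$ is constant. Some letter $j$ is used infinitely often in this chain, and so $c(mx_j^k)=c(m)$ for all $k$.

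Suppose $m$ is mixed and $i\ne j$. The minimal polynomial of $p_i/p_j$ gives

$$R=b_0x_j^d+b_1x_j^{d-1}x_i+\dots+b_dx_i^d\in\mathcal R,\qquad b_0>0.$$

For large $k$, realize $mx_j^kR$ as in (2.8). The event $A$ contains a word with monomial $mx_j^{k+d}$, and every monomial of $B$ is divisible by $mx_i$. Hence

$$c(mx_i)\le c(B)=c(A)\le c(m).$$

Thus multiplication does not change the penalty of a mixed monomial. Any two mixed monomials have a common multiple, so they all have the same penalty $c_0$.

For $k\ge1$ we now have $c(x_i^k)=\min\{c(x_i^{k+1}),c_0\}$. So $c(x_i^k)$ is a constant $c_i\le c_0$. If $i\notin D$, choose $R\in\mathcal R$ with $R(e_i)=1$ and realize $x_i^kR$. The only pure word in $A$ is a power of $i$, while $B$ is nonempty and consists of mixed words. Therefore $c_i=c_0$. □

**Theorem 2.3.** *Let $T=\infty$ and let $p$ be algebraic. The law invariant decomposable risk measures are exactly the following.*

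(i) *The measures $e_{\gamma,Q}$, $\gamma\in\mathbb R$. Here $Q$ is a convex combination of the laws $P_q$, with $q$ a positive Galois conjugate of $p$, and the unit masses at $i^\infty$, $i\in D$.*

(ii) *The measures*

$$\varrho(Z)=\max\Big\{\max Z-c_0,\ \max_{i\in D}\big(Z(i^\infty)-c_i\big)\Big\},$$

*where $0\le c_i\le c_0<\infty$ and the smallest constant is $0$, together with their reflections $-\varrho(-Z)$.*

(iii) *If $D\ne\emptyset$, all risk measures of the vector $(Z(i^\infty))_{i\in D}$.*

**Proof.** These measures have both properties by Theorem 2.2 and Lemma 2.6. Conversely, let $\varrho$ have both. Put $c=\infty$ on null events and $c=0$ on the others. By (2.5), this is a compatible penalty, so Lemma 2.6 applies.

If $c_0=0$, then $\varrho$ has full support. Theorem 2.1 and Lemmas 2.5 and 2.6 give (i) or (ii). If $c_0=\infty$, every event that avoids the scenarios $i^\infty$, $i\in D$, is null. This gives (iii). □

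**Corollary 2.1.** *For $T=\infty$, the following are equivalent.*

(i) *The only coherent, law invariant, decomposable risk measures are $\mathbb E_P$ and the maximum.*

(ii) *The only law invariant decomposable risk measures are $e_{\gamma,P}$, $\gamma\in\mathbb R$, the maximum and the minimum.*

(iii) *The vector $p$ is algebraic, it has no other positive Galois conjugate, and any $n-1$ of its entries generate the unit ideal of $\mathbb Z[p_1,\dots,p_n]$.*

**Proof.** Theorem 2.3 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). By Lemma 2.5, $\Theta=\{p\}$, so $C=\{p\}$ and $D=\emptyset$.

By Hilbert's basis theorem, $C$ is defined by finitely many polynomial equations and inequalities with rational coefficients. By the Tarski–Seidenberg principle [6], such a system has a real algebraic solution whenever it has a real solution. Hence $p$ is algebraic. □

**Remark 2.** The following examples illustrate the possibilities for $T=\infty$.

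- Condition (iii) holds for $p=(0.2,0.3,0.5)$ by (2.7). It also holds for $p=(\varphi,\varphi^2)$ with $\varphi=(\sqrt5-1)/2$, since $\varphi$ is a unit and its conjugate is negative.
- For $p=(0.1,0.3,0.6)$ we have $D=\{1\}$. Indeed, for $A\subset S^t$, the residue of $10^tP(A)$ modulo $3$ reveals whether $1^t\in A$. So $\lambda\mathbb E_P[Z]+(1-\lambda)Z(1^\infty)$ is law invariant for every $\lambda\in[0,1]$.
- For $p=\big((5+\sqrt5)/10,\,(5-\sqrt5)/10\big)$ we have $5p_1p_2=1$, so $D=\emptyset$. The coherent examples are the maximum and the expectations under mixtures of $P_{(p_1,p_2)}$ and $P_{(p_2,p_1)}$.
- If $p_1,\dots,p_{n-1}$ are algebraically independent, then $\mathcal R=\{0\}$ and $\Theta=\Delta$. The compatible parameters are exactly those invariant under rearrangement of words.

For finite horizons the criterion is more restrictive.

**Proposition 2.1.** *Consider coherent, law invariant, decomposable risk measures with full support. There is a finite $T\ge2$ for which $\mathbb E_P$ and the maximum are the only ones if and only if $p$ is rational and $D=\emptyset$. In that case every $T\ge\nu$ has this property, where $\nu$ is the least common denominator of the $p_i$.*

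**Proof.** By Theorem 2.1, these measures are the maximum and the $\mathbb E_Q$ with $Q$ compatible and strictly positive on $S^T$. Compatibility and normalization are linear equations with integer coefficients. If $P$ is their only positive solution, it is their only solution, and so it is rational. Also $D=\emptyset$, since $(P+P_{e_i})/2$ is compatible for $i\in D$.

Conversely, let $p=a/\nu$, $D=\emptyset$ and $T\ge\nu$, and let $Q$ be compatible. If $mx_i$ and $mx_j$ are mixed monomials of degree $T$, then $m(a_jx_i-a_ix_j)$ is realizable. Such exchanges connect all mixed monomials of degree $T$. Hence $Q=\lambda P$ on mixed words for some $\lambda$.

By (2.7), $a_i=\sum_{j\ne i}k_ja_j$ with integers $k_j$. Fix $j_0\ne i$ and reduce the other coefficients modulo $a_{j_0}$, adjusting $k_{j_0}$. Then all $|k_j|\le\nu$, so $x_i^{T-1}(x_i-\sum_{j\neq i}k_jx_j)$ is realizable. It follows that $Q(i^T)=\lambda P(i^T)$ as well. Thus $Q=P$. □

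**Remark 3.** Full support cannot be omitted here. If $p_1$ is strictly the smallest probability, no other event has the probability of $\{1^T\}$. The maximum over the remaining scenarios is then coherent, law invariant and decomposable.

### 2.4. Markov chains

Now let $P$ be the law of an irreducible Markov chain with finitely many states, transition probabilities $p_{ss'}$ and initial state $s_0$. Assume that some state has at least two successors. The nodes are the finite paths of positive probability, and $T=\infty$. The earlier definitions carry over. For a path $\ell$ from any state, $P(\ell)$ denotes the product of its transition probabilities.

**Theorem 2.4.** (i) *A law invariant decomposable $\varrho$ with full support is elementary with a compatible parameter. A law invariant decomposable $\varrho\ge\mathbb E_P$ is $e_{\gamma,P}$ with $\gamma\ge0$, or the maximum.*

(ii) *Suppose the $p_{ss'}$ are algebraic and generate the field $K$. The atomless compatible measures are exactly the mixtures of the laws of the chains $(\sigma(p_{ss'}))$ started at $s_0$, where $\sigma:K\to\mathbb R$ ranges over the embeddings that make this matrix nonnegative. For a rational matrix, the only one is $P$.*

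**Proof.** (i) Let $u\ne v$ be nodes of depth $t$. Extend them to paths $\ell_u,\ell_v$ that end at $s_0$. The paths $\ell_u\ell_v$ and $\ell_v\ell_u$ have the same length and probability. Add a common continuation, long enough that $u$ and $v$ each have at least two descendants at the resulting depth. Let $M$ and $N$ be these sets of descendants. We have found $a\in M$ and $b\in N$ of equal probability.

By Lemma 2.4(i), $M\cup\{b\}$ is a module. It overlaps $N$, so $M\cup N$ is a module. Thus the pair graph at depth $t$ is complete. By Lemma 2.4(ii), the restriction of $\varrho$ to depth $t$ is elementary for all large $t$. The rest follows as in Theorem 2.1.

(ii) A conjugate chain is irreducible and not deterministic, so its law is atomless. It gives an event $A$ the probability $\sigma(P(A))$, so it is compatible.

Conversely, let $Q$ be atomless and compatible. Let $\mu(w)$ count the nodes that use each transition as often as $w$ does. These nodes share their final state $s$ and their probability. If $\ell_j$ are loops at $s$, possibly empty, and $k_j$ are integers, then

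$$\sum_jk_jP(\ell_j)=0\ \text{ and }\ \mu(w)\ge\sum_j|k_j|\quad\Longrightarrow\quad\sum_jk_jQ(w\ell_j)=0.\tag{2.10}$$

Indeed, attaching the required copies of the loops to distinct nodes counted by $\mu(w)$ produces two events of equal $P$-probability.

Along an infinite path, $\mu$ is nondecreasing. Permuting the excursions from a state visited infinitely often shows that $\mu\to\infty$ unless the path is eventually periodic. There are only countably many such paths, so $\mu\to\infty$ $Q$-a.s.

For each state $s$, choose a nonempty loop $\ell$ at $s$ that passes through $s_0$. Since $P(\ell)$ is algebraic and nonzero, $b_0=\sum_{j=1}^db_jP(\ell)^j$ for some integers $b_j$ with $b_0>0$. If $w$ ends at $s$ and $\mu(w)$ is large, (2.10) gives

$$b_0Q(w)\le Q(w\ell)\sum_{j=1}^d|b_j|.$$

So the conditional probability of another visit to $s_0$ is eventually bounded away from zero. By Lévy's zero–one law, $s_0$ is visited infinitely often $Q$-a.s.

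The successive excursions from $s_0$ are exchangeable under $Q$. By de Finetti's theorem, $Q$ is a mixture of laws $Q_q$ under which they are i.i.d. with distribution $q$. Almost no $q$ is a point mass, because $Q$ is atomless.

Let $R$ be an integer polynomial relation among finitely many excursion probabilities $P(\epsilon)$. Apply (2.10) to the terms of $R^2$, with $w=(\epsilon\epsilon')^k$ for distinct excursions $\epsilon,\epsilon'$ and large $k$. As in Lemma 2.5, almost every $q$ satisfies all such relations. The map $P(\epsilon)\mapsto q(\epsilon)$ then defines an embedding of a subfield of $K$. Extend it to an embedding $\sigma:K\to\mathbb C$. In particular, all $q(\epsilon)$ are positive.

Let $w$ end at $s$. Summing over the completions of its last excursion gives

$$Q_q(w)=\sigma(P(w))\,g(s)>0.$$

Here $g(s_0)=1$, and otherwise $g(s)$ is the sum of $\sigma(P(z))$ over the first passage paths $z$ from $s$ to $s_0$. Hence $Q_q$ is an irreducible Markov chain with transition probabilities $\sigma(p_{ss'})g(s')/g(s)$. Since $\sum_{s'}\sigma(p_{ss'})=1$, the function $1/g$ is harmonic for this chain, and so it is constant. The transition matrix of $Q_q$ is therefore $(\sigma(p_{ss'}))$, and $\sigma$ is real. □

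**Remark 4.** Irreducibility cannot be omitted, even if the children of every node are equally likely. Let the root have two children $L$ and $R$, with a binary tree below $L$ and a ternary tree below $R$. A number that is both a dyadic and a triadic rational is an integer. It follows that the law of $Z$ determines the unordered pair of its conditional laws given $L$ and $R$. So $\max\{\mathbb E[Z|L],\mathbb E[Z|R]\}$ is law invariant. It is also coherent, decomposable and at least $\mathbb E_P$, but it is not elementary.

## 3. Concluding remarks

The conflict between law invariance and time consistency needs neither an atomless space nor equal probabilities. On i.i.d. trees with at least two observations, and on infinite horizon trees of finite irreducible Markov chains, a risk measure with both properties that dominates the expectation is entropic or is the maximum. Without this domination, the arithmetic of the probabilities determines which other measures occur.

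For i.i.d. trees with infinite horizon, the list is explicit when $p$ is algebraic or generic, which covers every $p$ when $n=2$. For the remaining $p$, the reference measures are explicit, while the penalties are described only by compatibility. For Markov chains, we have identified the reference measures only in the algebraic, atomless case.
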